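# Cost Complexity of Proactive Learning via a Spending Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proactive learner buys noisy labels from several oracles whose prices are known and whose noise rates are not. Yang and Carbonell bounded the total cost of three such learners: one tests each oracle separately, one pools all answers, and one does both. We prove all three bounds, for the same algorithms, by one short argument. It fixes a spending level in advance and shows that each test stops before passing it. The only outside result used is Hoeffding's inequality. One additive term of the original bounds turns out to be unnecessary.

**Keywords:** Proactive Learning, Sequential Testing, Cost Complexity

## 1 Introduction

### 1.1 Equal Spending Means a Common Clock

An active learner decides which examples to have labeled. A proactive learner [Donmez & Carbonell, 2008] also decides whom to pay for the labels. A medical image, for instance, may be read once by a specialist or many times by trainees. The better bargain depends on error rates that the learner does not know.

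For one oracle with bounded noise, [Kääriäinen, 2006] showed how to run a realizable active learner by repeating each query until its label is clear. [Yang & Carbonell, 2009] extended this reduction to $n$ oracles with different prices. Their learner tProAL runs a sequential test for each oracle, and cProAL runs one test on the pooled answers. Their main result (their Theorem 3) says that the combined learner tcProAL achieves the smaller of the two cost bounds.

Theirs is the only earlier proof of this theorem that we know. It analyzes the two tests separately, starting from the random number of answers collected. For the pool, it uses a balance invariant to bound each oracle's count from above and below in terms of that number. It then squares and expands the stopping condition, solves the resulting implicit inequality with a lemma from [Vidyasagar, 2003], and converts the count back into a cost.

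We avoid these steps by measuring time in money. The selection rule simply sorts the multiples of the prices $c_j$. At spending level $T$, oracle $j$ has therefore answered exactly $\lfloor T/c_j\rfloor$ times, and the total cost is at most $nT$. It remains to check one inequality at one explicit $T$. The check is the same for every group of oracles, so single oracles and the pool need no separate treatment.

The ingredients are classical. From [Yang & Carbonell, 2009] we keep the algorithms, the union bound over sample sizes, and the observation that a test stops once its mean exceeds twice its confidence radius. The rounding description of the selection rule is the equivalence of the D'Hondt and Jefferson apportionment methods [Balinski & Young, 1982]. Bounding a logarithm by a linear function is a standard device [Anthony & Bartlett, 1999]. Our contribution is the shorter proof obtained by combining them.

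Recent work treats related testing problems in other models. [Li et al., 2026] consider priced sources with known accuracies. [Bharti et al., 2026] compare separate and merged evidence for testing a global null hypothesis over several streams.

Section 2 sets up the model. Section 3 proves a cost bound for arbitrary groups of oracles. Sections 4 and 5 specialize it to the three learners, and Section 6 lists further questions.

## 2 Formal Definition of the Problem

Let $f^*:\mathcal X\to\{-1,+1\}$ be the target function, and fix $\epsilon,\delta\in(0,1)$. Oracle $j\in\{1,\dots,n\}$ charges $c_j>0$ per query. Its answer on $\mathbf x$ differs from $f^*(\mathbf x)$ with a probability that may depend on $\mathbf x$ but is at most $\alpha_j<1/2$. As in [Yang & Carbonell, 2009], the oracles are non-persistent: every query, including a repeated one, receives independent noise. Write $\beta_j=1-2\alpha_j\in(0,1]$.

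We are given a realizable active learner **A** with sample complexity $N=N(\epsilon,\delta/2)\ge1$. That is, when **A** receives correct labels, with probability at least $1-\delta/2$ it halts within $N$ requests and outputs a classifier of error at most $\epsilon$. The reduction answers these requests with a sequential test.

```
ProAL(A, Test)
for i = 1, 2, ... until A halts
    receive the i-th request x from A
    give A the label Test(x, δ/(4i²))
output the classifier of A
```

A learner has *cost complexity at most $C$* if, with probability at least $1-\delta$, it both outputs a classifier of error at most $\epsilon$ and spends at most $C$.

We use the following inequality [Hoeffding, 1963]. If $S$ is a sum of $m$ independent random variables with values in $[-1,1]$, then for every $r>0$,

$$\mathbb P(S\le \mathbb ES-r)\le e^{-r^2/(2m)}.\tag{1}$$

## 3 Group based Proactive Learner

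A *group* is a nonempty set of oracles. Fix a nonempty family of groups $J$, with weights $w_J\ge1$ satisfying $\sum_J 1/w_J\le2$. For a confidence parameter $\delta'$, put

$$r_J(m)=\sqrt{2m\ln(4w_Jm^2/\delta')}.$$

```
GroupTest(x, δ')
k_j = number of answers so far from oracle j
m_J, Y_J = number and sum of the answers so far from group J
repeat
    query x at an oracle j that minimizes (k_j + 1) c_j
until |Y_J| > r_J(m_J) for some group J containing j
if Y_J < -r_J(m_J) for some group J containing j, output -1
else output +1
```

Ties between oracles are broken by any fixed rule.[^1] The condition $|Y_J|>r_J(m_J)$ says that the interval with center $Y_J/m_J$ and radius $r_J(m_J)/m_J$ excludes $0$. The three tests of [Yang & Carbonell, 2009] are thus exactly the following cases.

| Test | Learner | Groups and weights |
|---|---|---|
| ST1 | tProAL | each singleton $\{j\}$, with weight $n$ |
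| ST2 | cProAL | the pool $\{1,\dots,n\}$, with weight $1$ |
| ST3 | tcProAL | all of the above |

Three quantities describe a group:

$$H_J=\sum_{j\in J}\frac1{c_j},\qquad G_J=\sum_{j\in J}\frac{\beta_j}{c_j},\qquad D_J=\sum_{j\in J}\beta_j.$$

As the spending level rises, the group collects answers at rate $H_J$ and expected evidence at rate at least $G_J$. Rounding down loses at most $D_J$ of this guaranteed evidence.

**Theorem 1.** *ProAL with GroupTest has cost complexity at most $nN\min_J T_J$, where*

$$T_J=\frac{256H_J}{G_J^2}\ln\left(\frac{2w_JNH_J}{\delta G_J}\right)+\frac{2D_J}{G_J}.$$

*Proof.* Consider call $i\le N$, with $\delta'=\delta/(4i^2)$, and condition on the history up to its request $\mathbf x$. For the analysis, let the queries continue forever, even after the test stops.

Give the $k$th query to oracle $j$ the *stamp* $kc_j$. The selection rule always takes a smallest unused stamp. So the queries occur in nondecreasing order of stamps, and this order does not depend on the answers.

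*Correctness.* Let $S_{J,m}$ be $f^*(\mathbf x)$ times the sum of the first $m$ answers from group $J$. Each answer from oracle $j$ contributes at least $\beta_j>0$ to its mean. By (1) and the union bound, the event

$$S_{J,m}>\mathbb ES_{J,m}-r_J(m)\quad\text{for all }J\text{ and all }m\ge1\tag{2}$$

fails with probability at most

$$\sum_J\sum_{m\ge1}\frac{\delta'}{4w_Jm^2}\le\frac{\pi^2}{12}\,\delta'<\delta'.$$

Assume (2). Then $S_{J,m}>-r_J(m)$ always, so no group crosses its threshold on the wrong side. If the test stops, it outputs $f^*(\mathbf x)$.

*Cost.* Fix any group $J$ and drop its subscript. Put $\gamma=G/H\le1$ and $L=\ln\frac{2wN}{\delta\gamma}$, so that the definition of $T$ reads

$$TG/2=128L/\gamma+D.$$

Consider the moment when exactly the queries with stamps at most $T$ have been made. Oracle $j$ has answered $\lfloor T/c_j\rfloor$ times, so the total spent is at most $nT$. The number $m$ of answers from the group satisfies

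$$m\le TH,\qquad \mathbb ES_m\ge\sum_{j\in J}\beta_j\lfloor T/c_j\rfloor\ge TG-D>0.\tag{3}$$

In particular $m\ge1$.

Write $r(m)=2\sqrt{m\ln(am)}$, where $a=4i\sqrt{w/\delta}$. We have $64a/\gamma^2\le 2^8N\sqrt{w/\delta}\,/\gamma^2\le e^{8L}$. Since $\ln y\le y$, it follows that

$$\ln(am)=\ln\frac{64a}{\gamma^2}+\ln\frac{\gamma^2m}{64}\le 8L+\frac{\gamma^2m}{64}.$$

The AM–GM inequality, this estimate and (3) now give

$$2r(m)\le\frac{\gamma m}4+\frac{16\ln(am)}{\gamma}\le\frac{\gamma m}2+\frac{128L}\gamma\le\frac{TG}2+\frac{128L}\gamma=TG-D\le\mathbb ES_m.$$

By (2), $S_m>r(m)$. Hence the test stops no later than the group's $m$th answer, having spent at most $nT$.

*All calls.* The probability that (2) fails in one of the first $N$ calls is at most $\sum_i\delta/(4i^2)<\delta/2$. Consider also the noise-free run of **A** with the same unlabeled data and internal randomness. It violates its guarantee with probability at most $\delta/2$. Outside these two events, ProAL reproduces the noise-free run request by request. It therefore outputs a classifier of error at most $\epsilon$ after at most $N$ calls, each costing at most $n\min_JT_J$. □

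## 4 n-Threaded and Central Pool based Learners

From here on, $H$, $G$ and $D$ denote the sums over all $n$ oracles. For the pool with weight $1$,

$$T_{\rm pool}=\frac{256H}{G^2}\ln\frac{2NH}{\delta G}+\frac{2D}{G}.\tag{4}$$

For a singleton with weight $n$,

$$T_{\{j\}}=\frac{256c_j}{\beta_j^2}\ln\frac{2nN}{\delta\beta_j}+2c_j\le\frac{259c_j}{\beta_j^2}\ln\frac{2nN}{\delta\beta_j},\tag{5}$$

because $\beta_j\le 1$ and the logarithm is at least $\ln2>2/3$. These formulas yield Theorems 1 and 2 of [Yang & Carbonell, 2009], the second without its additive term $n/H$.

**Theorem 2.** *The cost complexity of tProAL is at most*

$$\min_{j}\frac{65\,nc_j}{(1/2-\alpha_j)^2}\ln\left(\frac{nN}{\delta(1/2-\alpha_j)}\right)N,$$

*and that of cProAL is at most*

$$\left(\frac{768H}{G^2}\ln\frac{NH}{\delta G}+\frac{258D}{G}\right)nN.$$

*Proof.* The first bound follows from Theorem 1 and (5), since $\beta_j=2(1/2-\alpha_j)$.

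For the second, we only need to remove the factor $2$ from the logarithm in (4). The ratio $\gamma=G/H$ is a weighted average of the $\beta_j$, so $\gamma\le D$. Using $\ln2<1\le2\ln(1/\gamma)+\gamma^2$, we get

$$\frac H{G^2}\ln2\le\frac{2H}{G^2}\ln\frac1\gamma+\frac\gamma G\le\frac{2H}{G^2}\ln\frac{NH}{\delta G}+\frac DG.$$

Substitute this into (4) and apply Theorem 1. □

## 5 Aggregation of the Two Learners

The singletons help when one oracle is much better than the rest, and the pool helps when many oracles are comparable. Using both gives the main theorem.

**Theorem 3.** *With $N=N(\epsilon,\delta/2)$ and $\beta_j=1-2\alpha_j$, the cost complexity of tcProAL is at most*

$$\min\left\{\min_{j}\frac{259c_j}{\beta_j^2}\ln\left(\frac{nN}{\beta_j\delta/2}\right),\ \ \frac{256\sum_j1/c_j}{\big(\sum_j\beta_j/c_j\big)^2}\ln\left(\frac N{\delta/2}\cdot\frac{\sum_j1/c_j}{\sum_j\beta_j/c_j}\right)+\frac{2\sum_j\beta_j}{\sum_j\beta_j/c_j}\right\}nN.$$

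*Proof.* The weights of ST3 satisfy $\sum_J1/w_J\le n\cdot\frac1n+1=2$. Apply Theorem 1 with (4) and (5). □

This proves Theorem 3 of [Yang & Carbonell, 2009] with $k_1=259$, $k_2=256$ and $k_3=2$. Their statement has a further positive term $n/\sum_j(1/c_j)$ in the second entry of the minimum, which is not needed.

Their pseudocode for ST3 uses $\delta'$ in both kinds of test, and this is the version analyzed above. Their proof sketch uses $\delta'/2$ instead. That version amounts to doubling every weight, which at most doubles each $T_J$, so Theorem 1 covers it too.

## 6 Future Directions

The factor $n$ in Theorem 1 arises because all oracles are funded up to the same level. [Yang & Carbonell, 2009] suggest using earlier calls to steer spending toward the better oracles. If the spending shares are fixed at the start of each call, only the spacing of the stamps changes, so a deadline argument remains available. We have not addressed how quickly good shares can be learned when the noise varies from one example to the next. Adaptive source selection for sequential tests, as studied in [Sandoval et al., 2026], may be useful for that question.

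[^1]: Ties may also be broken using earlier answers. In that case, read $\mathbb ES_{J,m}$ as the sum of the conditional means of the signed answers, each given the past. Inequality (1) holds in this form for any adapted sequence in $[-1,1]$ [Cesa-Bianchi & Lugosi, 2006, Lemma A.7]. The set of queries with stamps at most $T$ does not depend on ties, so the rest of the proof is unchanged.
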